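# On the Suboptimality of Multiple Access for the Gaussian X Channel in the Mixed Interference Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple access (MAC) transmission to one receiver is known to be nearly sum rate optimal in much of the mixed interference regime of the real Gaussian X channel. We give lower bounds on its gap to sum capacity, and converses that match them in several cases. For cross gains $a=1$ and $-1\le b\le 1/2$, MAC is strictly suboptimal whenever $b^2(1+P_1+P_2)>1$. At $b=-1$ this covers all positive powers. For $a=1$, $-1\le b<0$ and $b^2(1+P_2)\ge2$, we determine the sum capacity to first order in $P_1$. In the region $a^2\ge1\ge b^2$, if $Q=P_1+a^2P_2\ge2$, the gap is at most $\frac{Q}{4(1+Q)}\min(P_1,a^2P_2)$ nats, and this coefficient is the best possible. For all powers, the largest gap over that region is determined to within a universal constant factor.

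## I. Introduction and problem statement

We consider the real Gaussian X channel
$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,$$
with i.i.d. standard Gaussian noises and average power constraints $P_1,P_2>0$. Transmitter $j$ sends an independent message $W_{ij}$ of rate $R_{ij}$ to receiver $i$. Rates are in nats, and $C(x)=\frac12\ln(1+x)$. The mixed interference regime consists of $\mathcal R_1=\{a^2\ge1,\ b^2\le1\}$ and $\mathcal R_2=\{a^2\le 1,\ b^2\ge1\}$.

The sum capacity $C_{sum}$ is known in the noisy interference regime [2] and for Z channels in $\mathcal R_1$, where $b=0$ [3]. Almost every X channel has $4/3$ degrees of freedom [4], so alignment beats MAC at sufficiently high power. A constant-gap approximation outside an outage set is given in [5]. An inner bound based on message splitting appears in [6]. Sridhar and Bhashyam [7] showed that, with superposed Gaussian codebooks and no time sharing, it never exceeds the MAC sum rate in the mixed regime. Kumar and Bhashyam [1] derived three upper bounds on the gap between $C_{sum}$ and the MAC sum rate, and a region $\mathcal R_\delta$ in which this gap is less than $\delta$.

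How much of the gap allowed by [1] is real? Those bounds depend on the gains only through $a^2$ and $b^2$. Also, in $\mathcal R_1$ receiver 1 hears each transmitter at least as well as receiver 2 does, so one might expect MAC to be optimal throughout $\mathcal R_1$ at low power. We show that it is not, and that the sign of $ab$ matters at every power. Write
$$Q=P_1+a^2P_2,\qquad G=C_{sum}-C(Q),\qquad \Delta(x,y)=C(x)+C(y)-C(x+y).$$
Our results are the following.

1. For $a=1$ and $-1\le b\le\frac12$, we have $G>0$ whenever $b^2(1+Q)>1$ (Theorem 1).
2. For $a=1$, $-1\le b<0$ and $b^2(1+P_2)\ge2$, as $P_1\to0$,
$$C_{sum}=C(P_2)+\frac{b^2}{1+b^2}\cdot\frac{2+P_2}{1+P_2}\cdot\frac{P_1}{2}+o(P_1)\tag{1}$$
(Theorem 2).
3. For each $Q\ge2$, the supremum of $G/\min(P_1,a^2P_2)$ over all channels in $\mathcal R_1$ with that value of $Q$ is exactly $\frac{Q}{4(1+Q)}$ (Theorem 3).
4. For all $P_1,P_2$, the supremum of $G$ over $\mathcal R_1$ is within a universal constant factor of $\Delta(P_1,P_2)$ (Theorem 4).

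Several ingredients have precedents. Our coding strategy is an instance of the inner bound in [6], [7], and resembles randomized time division for broadcast channels [8]. The new part is the choice of inputs and the proof that it is optimal to first order. On-off signalling at low power is due to Verdú [9]. Abbe and Zheng [10] used oppositely skewed inputs to improve on treating interference as noise, and non-Gaussian inputs were recently shown to beat Gaussian Han–Kobayashi coding on a two-sided interference channel [11]. The discrepancy between the entropies of a sum and a difference is studied in [12]. The proof of Lemma 2 moves two channel parameters at once, in the spirit of adaptive interpolation [13].

## II. Sum capacity bounds in Region $\mathcal R_1$

### A. MAC at receiver 1 and the slope of the gap

MAC at receiver 1 achieves $C(Q)$, so $G\ge0$. Fix $a,b,Q$, and let $G(p)$ be the gap at $P_1=p$, $P_2=(Q-p)/a^2$. By time sharing, $G(p)$ is concave on $[0,Q]$. Hence $G(p)/p$ is nonincreasing, and we define
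$$\kappa=\sup_{0<p<Q}\frac{G(p)}p=\lim_{p\to0}\frac{G(p)}p,\qquad \beta=\frac1{1+Q}.$$
If $\kappa>0$, concavity gives $G(p)>0$ for every $p\in(0,Q)$.

For $b\neq0$, taking $aX_2$ and $bX_1$ as the first and second inputs gives the symmetry
$$(a,b,P_1,P_2)\mapsto(1/b,\ 1/a,\ a^2P_2,\ b^2P_1).\tag{2}$$
It preserves $\mathcal R_1$, $Q$ and $G$.

Below, $Z,Z',Z''$ denote standard Gaussian variables or vectors, independent of everything else.

### B. A two-slot strategy

**Lemma 1.** For $j=1,2$, let $\pi_j$ be a law of $(X_1,X_2,T)$ under which $X_1$ is independent of $(X_2,T)$. Suppose the power constraints hold on average over $j$. Let $I_j$ and $h_j$ be computed under $\pi_j$, and put $\Lambda_j=h_j(Y_j|T)-h_j(Y_{3-j}|T)$. Then
$$2C_{sum}\ge\min_{k\in\{1,2\}}\Big\{\sum_{j=1}^2I_j(X_1,X_2;Y_k)+\Lambda_{3-k}\Big\}.\tag{3}$$

*Proof.* Split the block into two equal slots and use $\pi_j$ in slot $j$. Transmitter 2 sends part of $W_{12}$ in a $T$-codeword that spans both slots. Both receivers decode it, which is possible at any rate below $\frac12\min_k\sum_jI_j(T;Y_k)$.

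In slot $j$, both transmitters also send messages to receiver $j$ with a MAC code, transmitter 2 superposing its codeword on $T$. This adds the rate $\frac12I_j(X_1,X_2;Y_j|T)$. Transmitter 1 does not need to know $T$. Finally,
$$I_j(T;Y_k)+I_j(X_1,X_2;Y_j|T)=I_j(X_1,X_2;Y_k)+h_j(Y_j|T)-h_j(Y_k|T),$$
and summing over $j$ gives (3). ∎

When $a=1$, the entropy $h_j(Y_k|X_1,T)$ does not depend on $k$. In that case
$$\Lambda_j=I_j(X_1;Y_j|T)-I_j(X_1;Y_{3-j}|T).\tag{4}$$

### C. A lower bound by on-off signalling

Let $w(b)=1/(1+b^2)$ for $b<0$, and $w(b)=1-b^2$ for $b>0$.

**Theorem 1.** Let $a=1$, $-1\le b\le\frac12$ and $b^2(1+Q)>1$. Then
$$\kappa\ge\tfrac12w(b)(b^2-\beta)>0.$$
Consequently MAC is strictly suboptimal for all $P_1,P_2>0$ with $P_1+P_2=Q$.

*Proof.* The idea is to keep $X_2$ exactly Gaussian, and to let $T$ reveal it except for a rare event in its upper tail. A rare pulse from transmitter 1 that lands in this tail is masked, as if $T$ were unknown. A pulse that lands elsewhere is seen as if transmitter 2 were silent. We mask the pulse at the unintended receiver and expose it at the intended one.

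We first work with $P_2=Q$.

*Step 1: the input of transmitter 2.* Let $x$ be large, and put $y=(1-\beta)x$. Take $X_2\sim\mathcal N(0,Q)$. If $X_2<y$, let $T=X_2$. Otherwise let $T$ be an independent sample from $\mathcal N(0,Q)$ conditioned to be less than $y$. This pair is used in both slots.

Let $\eta=\Pr(X_2\ge y)<\frac12$, let $\phi_v$ be the $\mathcal N(0,v)$ density, and let $\bar\Phi$ be the standard Gaussian tail. Given $T=t$, the variable $N=X_2+Z$ has density
$$\begin{aligned}q_t(z)&=(1-\eta)\phi_1(z-t)+\int_y^\infty\phi_Q(u)\phi_1(z-u)\,du\\&=(1-\eta)\phi_1(z-t)+\phi_{1+Q}(z)\,\bar\Phi\Big(\frac{y-(1-\beta)z}{\sqrt{1-\beta}}\Big).\end{aligned}$$

Fix $c\le1$, and let $z=cx+O(1)$ and $t=O(1)$. The two terms are then
$$e^{-c^2x^2/2+O(x)}\qquad\text{and}\qquad e^{-[c^2+(1-\beta)(1-2c)]x^2/2+O(x)}.$$
The variables $N$ and $T$ have fourth moments bounded uniformly in $x$. Hence $-2x^{-2}\ln q_T(N+cx)$ converges in probability to
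$$e(c)=c^2-(1-\beta)\max(2c-1,0).$$
Since $\frac12\phi_1(z-t)\le q_t(z)\le1$, these variables are bounded in $L^2$, so their means converge too. The same bounds show that $E\ln q_T(N)$ is bounded. Therefore
$$K_x(c):=E\ln\frac{q_T(N)}{q_T(N+cx)}=\big(e(c)+o(1)\big)\frac{x^2}2\qquad(x\to\infty).\tag{5}$$
In particular $e(1)=\beta$, which is the masked case, and $e(c)=c^2$ for $c\le\frac12$, which is the exposed case.

*Step 2: the input of transmitter 1.* Suppose a binary input equals 1 with probability $\epsilon$, and its output laws $\mu_0,\mu_1$ satisfy $D(\mu_1\|\mu_0)<\infty$. The mutual information lies between $\epsilon D(\mu_1\|(1-\epsilon)\mu_0+\epsilon\mu_1)$ and $\epsilon D(\mu_1\|\mu_0)$. By lower semicontinuity it equals $\epsilon D(\mu_1\|\mu_0)+o(\epsilon)$, as in [9].

Let $X_1=ux$ with probability $\epsilon$, and $X_1=0$ otherwise. With $g_1=1$ and $g_2=b$, it follows that for fixed $x$,
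$$I(X_1;Y_k|T)=\epsilon K_x(g_ku)+o(\epsilon),\qquad I(X_1;Y_k)=\tfrac12\beta g_k^2\,EX_1^2+o(\epsilon).\tag{6}$$

Put $\theta_2=w(b)$ and $\theta_1=1-w(b)$. In slot $j$ choose $\epsilon$ so that $EX_1^2=2\theta_jP_1$, and choose $u$ as follows.

- In slot 2, take $u=1$. The pulse is masked at receiver 1 and exposed at receiver 2.
- In slot 1, if $b<0$, take $u=1/b$. The pulse is exposed at receiver 1 and masked at receiver 2.
- In slot 1, if $b>0$, take $u=-1$. The pulse is exposed at both receivers.

*Step 3: the rate.* Let $P_1\to0$ and then $x\to\infty$. By (4)–(6),
$$\frac{\Lambda_2}{P_1}\to\theta_2(b^2-\beta),\qquad \frac{\Lambda_1}{P_1}\to\begin{cases}\theta_1(1-\beta b^2),&b<0,\\ \theta_1(1-b^2),&b>0.\end{cases}$$
Also, $\sum_jI_j(X_1,X_2;Y_k)=2C(Q)+\beta g_k^2P_1+o(P_1)$. With our choice of $\theta_j$, the two expressions in (3) have the same first-order coefficient, $\beta+w(b)(b^2-\beta)$. Writing $C_{sum}$ as a function of the two powers, we obtain
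$$\liminf_{P_1\to0}\frac{C_{sum}(P_1,Q)-C(Q)}{P_1}\ge\frac{\beta+w(b)(b^2-\beta)}2.\tag{7}$$
Time sharing gives $C_{sum}(p,Q-p)\ge\frac12C_{sum}(2p,Q)+\frac12C(Q-2p)$. Since $C(Q-2p)=C(Q)-\beta p+o(p)$, the theorem follows from (7). ∎

*Remark 1.* At $(a,b)=(1,1)$ the receivers are statistically identical, so $G=0$. At $(1,-1)$, Theorem 1 gives $G>0$ for all $P_1,P_2>0$. Thus at no pair of positive powers is $C_{sum}$ a function of $(a^2,b^2)$.

*Remark 2.* For fixed inputs, the rates above are continuous in $(a,b)$. For given powers, strict suboptimality therefore persists near each channel in Theorem 1, and so holds on a nonempty open subset of $\mathcal R_1$.

### D. Sum capacity upper bounds

For a random vector $M\in\mathbb R^n$ with $E|M-EM|^2\le nS$, define the entropy deficit
$$L_S(M)=\tfrac n2\ln(2\pi eS)-h(M)\ge0.$$
Scaling and the entropy power inequality give
$$L_{c^2S}(cM)=L_S(M),\qquad L_{S+t}(M+\sqrt tZ)\le L_S(M).\tag{8}$$
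The second relation is the worst additive noise lemma [14].

We use two classical identities. De Bruijn's identity [15] states that $\frac{d}{dt}h(M+\sqrt tZ)=\frac12J(M+\sqrt tZ)$, where $J$ is the trace of the Fisher information. The I-MMSE identity [16] states that
$$\frac d{d\gamma}I(X;\sqrt\gamma X+Z)=\tfrac12E\big|X-E[X|\sqrt\gamma X+Z]\big|^2.$$
In particular, this mutual information is concave and nondecreasing in $\gamma$. Both identities also hold conditionally.

The converse rests on the next lemma. It shows that interference can mask a signal beyond a Gaussian benchmark only by giving up entropy. Put $\alpha(s)=\min(\frac12,\frac1s)$.

**Lemma 2.** Let $X,B\in\mathbb R^n$ be independent and take finitely many values.

(a) If $M=B+Z$ and $E|M-EM|^2\le nS$, then
$$I(X;X+M)+L_S(M)\ge\tfrac12I\big(X;\sqrt{2/S}\,X+Z\big).$$

(b) Let $(U,X)$ be independent of $B$. If $Y=X+B+Z$ and $E|Y-EY|^2\le nS$, then for every $\gamma>0$,
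$$I(X;Y|U)+L_S(Y)\ge\alpha(\gamma S)\,I(X;\sqrt\gamma X+Z\,|\,U).$$

*Proof.* (a) Assume $EM=0$. For $t,\gamma\ge0$ define
$$M_t=M+\sqrt tZ',\qquad Y_t=X+M_t,\qquad V=\sqrt\gamma X+Z'',\qquad\lambda=\frac1{S+t},$$
$$A(t,\gamma)=I(X;Y_t|V),\qquad f(\gamma)=I(X;V),\qquad\ell(t)=L_{S+t}(M_t).$$
All densities are finite Gaussian mixtures, so these functions are continuously differentiable. Put $m=E|X-E[X|V]|^2$ and $\hat X=E[X|Y_t,V]-E[X|V]$. We have
$$A=h(Y_t|V)-h(M_t)=I(X;Y_t)+I(X;V|Y_t)-f(\gamma).$$
The two identities therefore give
$$\partial_tA=\tfrac12\big[J(Y_t|V)-J(M_t)\big],\qquad\partial_\gamma A=-\tfrac12E|\hat X|^2,\qquad f'=\tfrac m2.\tag{9}$$

Let $\rho$ be the gradient of the log density of $M_t$, and set $r=\rho(M_t)+\lambda M_t$. Integration by parts gives
$$E|r|^2=J(M_t)-2\lambda n+\lambda^2E|M_t|^2\le J(M_t)-\lambda n=-2\ell'(t).\tag{10}$$
The conditional score of $Y_t$ given $V$ is $\rho_Y=E[\rho(M_t)|Y_t,V]$. Hence
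$$\rho_Y+\lambda\big(Y_t-E[X|V]\big)=E[r|Y_t,V]+\lambda\hat X.$$
The mean square of the left side is
$$J(Y_t|V)-2\lambda n+\lambda^2\big(E|M_t|^2+m\big).$$
That of the right side is at most $2E|r|^2+2\lambda^2E|\hat X|^2$. Subtracting the equality in (10), we get
$$J(Y_t|V)-J(M_t)\le E|r|^2+2\lambda^2E|\hat X|^2-\lambda^2m.\tag{11}$$

Now follow the path $\gamma(t)=2/S-2/(S+t)$, along which $\gamma'=2\lambda^2$. By (9)–(11),
$$\begin{aligned}\frac d{dt}\Big[A+\ell+\frac f2\Big]&\le\Big(\tfrac12E|r|^2+\lambda^2E|\hat X|^2-\tfrac12\lambda^2m\Big)-\lambda^2E|\hat X|^2\\&\quad-\tfrac12E|r|^2+\tfrac12\lambda^2m=0.\end{aligned}$$
At $t=0$, the quantity $A+\ell+f/2$ equals $I(X;X+M)+L_S(M)$. Since $A,\ell\ge0$, its limit as $t\to\infty$ is at least $\frac12f(2/S)$. This proves (a).

(b) Let $X'$ be an independent copy of $X$, and put $M=X'+B+Z$. Then $M$ has the law of $Y$ and is independent of $(U,X)$. By data processing, $I(X;Y|U)\ge I(X;X+M|U)$. Applying (a) for each value of $U$ gives
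$$I(X;Y|U)+L_S(Y)\ge\tfrac12f_U(2/S),\qquad f_U(\gamma):=I(X;\sqrt\gamma X+Z|U).$$
The function $f_U$ is concave and nondecreasing, with $f_U(0)=0$. Hence $f_U(2/S)\ge\min(1,\frac2{\gamma S})f_U(\gamma)$. ∎

**Lemma 3.** Let $(a,b)\in\mathcal R_1$ with $b\ne0$, and put $S_2=1+b^2P_1+P_2$. Every achievable rate tuple, with sum $R$, satisfies
$$R\le C(Q)+\big[1-\alpha\big(b^2(1+Q)\big)\big]R_{21},\tag{12}$$
$$R\le C(Q)+\big[1-\alpha(1+Q/a^2)\big]R_{21},\tag{13}$$
$$R\le C(Q)+\Delta(P_1/a^2,P_2),\tag{14}$$
$$R\le C(b^2P_1+P_2)+C(a^2P_2)-C(P_2)+\big[1-\alpha(S_2/b^2)\big]R_{11},\tag{15}$$
$$R_{11}+R_{21}/b^2\le P_1/2.\tag{16}$$

*Proof.* Consider codes of length $n$ with deterministic encoders and vanishing error probability. All signals are now $n$-vectors, and $W$ denotes all four messages.

A decoder can simulate the other transmitter's signal. Hence $W_{11},W_{21},W_{12},W_{22}$ can be decoded from $X_1+Z$, $bX_1+Z$, $aX_2+Z$, $X_2+Z$, respectively. Since $b^2\le1\le a^2$, both messages of transmitter 1 can be decoded from $X_1+Z$, and both messages of transmitter 2 from $aX_2+Z$. We use these facts through Fano's inequality.

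With $L_1=L_{1+Q}(Y_1)$ and $L_2=L_{S_2}(Y_2)$,
$$nR=nC(Q)-L_1+H(W|Y_1)=nC(b^2P_1+P_2)-L_2+H(W|Y_2).\tag{17}$$

*Proof of (12).* Receiver 1 decodes $W_{11}$. If it is also given $W_{21}$, it can cancel $X_1$ and decode the rest. So
$$H(W|Y_1)\le H(W_{21}|Y_1,W_{11})+o(n)=nR_{21}-I(X_1;Y_1|W_{11})+o(n).$$
Apply Lemma 2(b) with $X=X_1$, $U=W_{11}$, $S=1+Q$ and $\gamma=b^2$, noting that $I(X_1;bX_1+Z|W_{11})=nR_{21}-o(n)$. The term $L_1$ cancels in (17), and (12) follows.

*Proof of (13) and (14).* Let $\tilde Y=Y_1/a+\sqrt{1-1/a^2}\,Z'$, which has the form $X_1/a+X_2+Z$. By (8), $\tilde L:=L_{1+Q/a^2}(\tilde Y)\le L_1$. We have
$$\begin{aligned}H(W|Y_1)&\overset{(a)}\le H(W_{22}|\tilde Y,W_{11},W_{12})+o(n)\\&\overset{(b)}\le I(W_{22};X_1|\tilde Y,W_{11},W_{12})+o(n)\\&\le I(W_{12},W_{22};X_1|\tilde Y,W_{11})+o(n)=\Gamma+o(n),\end{aligned}$$
where
$$\Gamma=I(X_1;X_1/a+Z|W_{11})-I(X_1;\tilde Y|W_{11}).$$
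Step $(a)$ holds because receiver 1 decodes $W_{11},W_{12}$, it decodes $W_{21}$ once $X_2$ is known, and $\tilde Y$ is a degraded version of $Y_1$. Step $(b)$ holds because $W_{22}$ can be decoded from $(\tilde Y,X_1)$.

The first term of $\Gamma$ is at most $nR_{21}$. Lemma 2(b) with $X=X_1/a$, $U=W_{11}$ and $\gamma=1$ therefore gives
$$\Gamma\le\big[1-\alpha(1+Q/a^2)\big]nR_{21}+\tilde L.$$
With (17) this proves (13).

Next, $I(W_{11};X_1/a+Z)\ge I(W_{11};\tilde Y)$ by data processing, so
$$\begin{aligned}\Gamma&\le I(X_1;X_1/a+Z)-I(X_1;\tilde Y)\\&=I(X_1;X_1/a+Z)+I(X_2;X_2+Z)-I(X_1,X_2;\tilde Y)\\&\le n\Delta(P_1/a^2,P_2)+\tilde L.\end{aligned}$$
This proves (14). The argument also covers $b=0$.

*Proof of (15).* Receiver 2 decodes $W_{21}$, so
$$H(W|Y_2)\le H(W_{11}|Y_2,W_{21})+H(W_{12},W_{22}|X_2+Z)+o(n).$$
For the first term, Lemma 2(b) with $X=bX_1$, $U=W_{21}$, $S=S_2$ and $\gamma=1/b^2$ gives the bound
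$$\big[1-\alpha(S_2/b^2)\big]nR_{11}+L_2+o(n).$$
The second term equals $I(X_2;aX_2+Z)-I(X_2;X_2+Z)+o(n)$. By (8), $L_{1+P_2}(X_2+Z)\le L_{1+a^2P_2}(aX_2+Z)$, so this term is at most $n[C(a^2P_2)-C(P_2)]+o(n)$. Now use the second expression in (17).

*Proof of (16).* Let $F(\gamma)=I(X_1;\sqrt\gamma X_1+Z|W_{21})$. Then $nR_{11}\le F(1)+o(n)$, and
$$nR_{21}\le I(X_1;bX_1+Z)-F(b^2)+o(n)\le\tfrac12nb^2P_1-F(b^2)+o(n).$$
Concavity gives $F(b^2)\ge b^2F(1)$, and (16) follows. ∎

### E. Exact slopes

**Theorem 2.** Let $a=1$ and $b^2\le1$.

(a) If $b^2(1+Q)\ge2$, then
$$\kappa\le\frac{b^2-\beta}{2(1+b^2)},$$
with equality when $b<0$.

(b) If $b<0$ and $b^2(1+P_2)\ge2$, then (1) holds as $P_1\to0$ with $P_2$ fixed.

*Proof.* (a) Take $P_1=p\to0$ and $P_2=Q-p$. By (16), $R_{11}$ and $R_{21}$ are $O(p)$, and at least one of them is at most $\frac{b^2p}{2(1+b^2)}$.

If $R_{21}$ is, then (12) gives
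$$R-C(Q)\le\Big(1-\frac\beta{b^2}\Big)\frac{b^2p}{2(1+b^2)}=\frac{(b^2-\beta)p}{2(1+b^2)}.$$
If $R_{11}$ is, use (15), in which $\alpha(S_2/b^2)\to\beta b^2$. It gives
$$R-C(Q)\le-\frac{\beta(1-b^2)p}2+\frac{(1-\beta b^2)b^2p}{2(1+b^2)}+o(p)=\frac{(b^2-\beta)p}{2(1+b^2)}+o(p).$$
This proves the upper bound. Equality for $b<0$ follows from Theorem 1.

(b) The lower bound is (7) with $Q=P_2$. For the upper bound, apply (a) with $Q=P_1+P_2$ in $C_{sum}\le C(Q)+\kappa P_1$, and expand in $P_1$. ∎

*Remark 3.* If $0<b\le\frac12$ and $b^2(1+Q)\ge2$, the lower bound of Theorem 1 is $1-b^4$ times the upper bound of Theorem 2. These two bounds thus differ by at most a factor $16/15$.

**Theorem 3.** If $(a,b)\in\mathcal R_1$ and $Q\ge2$, then
$$G\le\frac{Q}{4(1+Q)}\min(P_1,a^2P_2).$$
For no $Q\ge2$ can the coefficient be reduced.

*Proof.* For $b=0$ the gap is zero [3]. Otherwise, by (2), it suffices to show that $\kappa\le(1-\beta)/4$.

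First suppose $Q<a^2$, so that $P_2<1$. Since $\Delta(x,y)=C\big(\frac{xy}{1+x+y}\big)\le\frac{xy}{2(1+y)}$, the bound (14) gives
$$\kappa\le\frac1{4a^2}\le\frac1{4Q}\le\frac{Q}{4(1+Q)}.$$

Now suppose $Q\ge a^2$, and put $\tilde\beta=1/(1+Q/a^2)\le\frac12$. Let $P_1=p\to0$ with $Q$ fixed. By (13),
$$R-C(Q)\le(1-\tilde\beta)R_{21}.$$
In (15), $\alpha(S_2/b^2)\to\tilde\beta b^2$, and (16) gives $R_{11}\le p/2-R_{21}$. Hence
$$\begin{aligned}R-C(Q)&\le(\tilde\beta b^2-\beta)\frac p2+(1-\tilde\beta b^2)\Big(\frac p2-R_{21}\Big)+o(p)\\&\le(1-\beta)\frac p2-(1-\tilde\beta)R_{21}+o(p).\end{aligned}$$
Adding the two bounds gives $\kappa\le(1-\beta)/4$.

By Theorem 2(a), the channel $(1,-1)$ has $\kappa=(1-\beta)/4$. So the coefficient is approached on that channel as $P_1\to0$. ∎

### F. The largest gap at arbitrary powers

Theorem 1 shows that the gap at $(1,-1)$ is positive, but does not give its size when the powers are comparable. The next result does.

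**Theorem 4.** (a) There is a universal constant $c_0>0$ such that, for all $P_1,P_2>0$,
$$c_0\Delta(P_1,P_2)\le G\big|_{(a,b)=(1,-1)}\le\sup_{(a,b)\in\mathcal R_1}G\le\Delta(P_1,P_2).$$

(b) For $(a,b)=(1,-1)$ and $P_1=P_2=P$ sufficiently small, $P^2/324\le G\le P^2/2$.

*Proof.* The upper bounds follow from (14), since $\Delta$ increases in each argument and $\Delta(x,y)\le xy/2$.

For the lower bounds let $(a,b)=(1,-1)$. Take independent centered variables $B_1,B_2,T$ with $EB_1^2=p$ and $E(B_2+T)^2=Q-p$. In Lemma 1, use $X_2=B_2+T$ in both slots, $X_1=-B_1$ in slot 1, and $X_1=B_1$ in slot 2. Then
$$\Lambda_1=\Lambda_2=\Lambda:=h(B_2-B_1+Z)-h(B_2+B_1+Z).$$
Write $L(Y)$ for $L_S(Y)$ with $S$ equal to the variance of $Y$. The bound (3) becomes
$$2G(p)\ge\Lambda-L(B_2+B_1+T+Z)-L(B_2-B_1+T+Z).\tag{18}$$

*Step 1: small $p$.* Let $\xi_i$ be i.i.d. Bernoulli($\epsilon$), and let $B=\sum_iu_i(\xi_i-\epsilon)$ be a finite sum with fixed $u_i$. The density of $B+Z$ relative to that of $Z$ is
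$$q(z)=Ee^{Bz-B^2/2}=1+\epsilon\psi(z)+O\big(\epsilon^2e^{K|z|}\big),\qquad\psi(z)=\sum_i\big(e^{u_iz-u_i^2/2}-1-u_iz\big),$$
for some constant $K$. With $m_k=\sum_iu_i^k$,
$$E\psi(Z)^2=\sum_{i,j}\big(e^{u_iu_j}-1-u_iu_j\big)=\sum_{k\ge2}\frac{m_k^2}{k!}.$$
Since $0\le q\ln q-q+1\le(q-1)^2$, dominated convergence gives $D(B+Z\|Z)=\frac{\epsilon^2}2E\psi(Z)^2+o(\epsilon^2)$. To obtain $L(B+Z)$ we subtract $\frac12[v-\ln(1+v)]$, where $v=m_2\epsilon(1-\epsilon)$. This removes the term $k=2$, so
$$L(B+Z)=\frac{\epsilon^2}2\sum_{k\ge3}\frac{m_k^2}{k!}+o(\epsilon^2).\tag{19}$$

Put $s=2/9$ and $B_i=\sqrt s\,(\xi_i-\epsilon)$ for $i=1,2,3$, so that $p=s\epsilon(1-\epsilon)$. For $Q\ge3p$, take $T=-B_3+\sqrt{Q-3p}\,Z'$. By (8), dropping the Gaussian part of $T$ can only increase the two deficits in (18).

Let $\Sigma_o$ and $\Sigma_e$ be the sums of $s^k/k!$ over odd and even $k\ge3$, respectively. By (19),
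$$\Lambda=2\epsilon^2\Sigma_o+o(\epsilon^2),\qquad L(B_2\pm B_1-B_3+Z)=\tfrac12\epsilon^2(\Sigma_o+9\Sigma_e)+o(\epsilon^2).$$
Thus $2G(p)\ge\epsilon^2(\Sigma_o-9\Sigma_e)+o(\epsilon^2)$, with an error term that does not depend on $Q$. Moreover,
$$\Sigma_o-9\Sigma_e=\sum_{k\ge3\text{ odd}}\frac{s^k}{k!}\Big(1-\frac2{k+1}\Big)>\frac{s^3}{12}.$$
Hence there is a universal $p_0>0$ such that
$$G(p)\ge p^2/108\qquad\text{for }p\le\min(p_0,Q/3).\tag{20}$$

*Step 2: large $p$.* Let $B_1,B_2$ be independent centered versions of $\sum_{l=0}^{k-1}7^l\zeta_l$, where the $\zeta_l$ are i.i.d. uniform on $\{0,1,3\}$. Their variance $p_k$ is less than $49^k$. Sums of two digits lie in $\{0,\dots,6\}$ and differences lie in $\{-3,\dots,3\}$. So $B_2\pm B_1$ determines all the digit sums or differences.

A digit difference has entropy $\ln9-\frac13\ln3$, and a digit sum has entropy $\ln9-\frac23\ln2$. Therefore
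$$H(B_2-B_1)-H(B_2+B_1)=\tfrac k3\ln\tfrac43.$$
If $A$ takes values in a translate of the integers, then $H(A)-c_1\le I(A;A+Z)\le H(A)$, where $c_1<\infty$ is the entropy of $Z$ rounded to the nearest integer. So $\Lambda\ge\frac k3\ln\frac43-c_1$.

For $Q\ge3p_k$, take $T\sim\mathcal N(0,Q-2p_k)$. Each output then has entropy at least $h(T+Z)$, so each deficit in (18) is at most $\frac12\ln3$. Consequently
$$2G(p_k)\ge\tfrac k3\ln\tfrac43-c_1-\ln3.\tag{21}$$

*Step 3: general powers.* Exchanging the transmitters only changes the sign of $Y_2$, so assume $P_1\le P_2$. Concavity and nonnegativity on $[0,Q]$ give
$$G(P_1)\ge\frac{Q-P_1}{Q-p}\,G(p)\ge\frac12G(p)\quad(p\le P_1),\qquad G(P_1)\ge\frac{P_1}pG(p)\quad(p\ge P_1).\tag{22}$$
Taking $p=\min(p_0,Q/3)$ in (20) and (22) yields $G(P_1)\ge c_2\min(1,P_1,P_1P_2)$ for a universal $c_2>0$.

When $P_1$ exceeds a sufficiently large universal constant, take the largest $k$ with $49^k\le P_1/2$. Then (21) and (22) yield $G(P_1)\ge c_3\ln(1+P_1)$ for a universal $c_3>0$. Since
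$$2\Delta(P_1,P_2)\le\min\{P_1P_2,\ \ln(1+P_1)\},$$
these two bounds prove (a).

For (b), take $p=2P/3$. Then (20) and (22) give $G(P)\ge\frac34G(p)\ge P^2/324$. ∎

### G. Comparison with the bounds of [1]

(1) In the range of Theorem 2, the only bound of [1] that applies is $G\le C(b^2P_1)$. For $b<0$, the ratio of the true gap to this bound tends to
$$\frac{1-\beta/b^2}{1+b^2}\qquad(P_1\to0).$$
The ratio is at least $1/4$, and it approaches 1 when $b\to0$ and $b^2Q\to\infty$. So this bound cannot be improved by any constant factor that is uniform over $\mathcal R_1$.

(2) By (2) and Theorem 1, if $b=1$ and either $a\le-1$ or $a\ge2$, then $G>0$ whenever $1+Q>a^2$. This holds in particular for $P_2\ge1$, however large $|a|$ is. So the vanishing gap in [1, Theorem 1] cannot be replaced by zero.

(3) By Theorem 4, no converse can enlarge $\mathcal R_\delta$ to all of $\mathcal R_1$ when $\delta\le c_0\Delta(P_1,P_2)$. When $\delta>\Delta(P_1,P_2)$, the bound (14) does so.

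## III. Sum capacity bounds in Region $\mathcal R_2$

Exchanging the indices of both the transmitters and the receivers maps $\mathcal R_2$ to $\mathcal R_1$. Theorems 1–4 therefore hold in $\mathcal R_2$ after interchanging $a$ with $b$ and $P_1$ with $P_2$. The gap is then measured from $C(b^2P_1+P_2)$, the sum rate of MAC at receiver 2.

## IV. Numerical Results

The table evaluates Theorems 1 and 2 for $a=1$, in nats per unit of $P_1$. The last column is the slope $b^2/2$ allowed by [1]. The row $b=1$ is from Remark 1.

| $b$ | $Q$ | $\kappa$ | Bound from [1] |
|---|---|---|---|
| $-1$ | 1 | 0.125 | 0.5 |
| $-1$ | 9 | 0.225 | 0.5 |
| $1$ | 9 | 0 | 0.5 |
| $-0.5$ | 99 | 0.096 | 0.125 |
| $0.5$ | 99 | between 0.090 and 0.096 | 0.125 |
| $-0.1$ | 9999 | $\approx0.0049$ | 0.005 |

## V. Conclusions

At every pair of positive powers, MAC transmission is strictly suboptimal on an open subset of the mixed interference regime. For $a=1$, $-1\le b<0$ and $b^2(1+P_2)\ge2$, on-off signalling masked by a one-sided Gaussian tail achieves the sum capacity to first order in $P_1$. The same strategy gives the largest slope of the gap over $\mathcal R_1$ for each $Q\ge2$. For arbitrary powers, the largest gap is of order $\Delta(P_1,P_2)$.

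We have not determined the exact slope for $1<b^2(1+Q)<2$, for $0<b<1$, or for general $a^2>1$. The best constant in Theorem 4 also remains open.
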